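\documentclass[preprint,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{frontmatter}

\title{Exponentially small adaptation gains can destabilize Lyapunov-based adaptive backstepping of reaction-diffusion PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Lyapunov design of adaptive backstepping for a reaction-diffusion PDE with a spatially varying coefficient is proved to be stabilizing only for small adaptation gains $\gamma$. We show that this restriction can be a property of the closed loop itself. Let the unknown coefficient and the projected estimate lie in a suitable interval of width of order $\ell^{7/2}e^{-\ell}$ around a large nominal value $\ell^2$. With exact kernels, the design regulates every solution if $\gamma\le\ell^{-10}e^{-2\ell}$. For one smooth plant in the class and every $\gamma\ge\ell^{8}e^{-2\ell}$, it has an exponentially growing solution, even when the initial estimate is exact. The divergence persists under every Lipschitz neural operator approximation of the kernel with accuracy $\ell^{-4}$. The proof reduces the update law to a relay driven by a boundary layer at the actuator. For the wider class $|\lambda|\le\bar\lambda$, with $\bar\lambda$ large, we prove a limitation on all Lyapunov redesigns with a quadratic parameter error term. Their Lyapunov functions cannot grow like a power of the state norm, as those of tuning functions designs do. With logarithmic growth and an estimate bounded by $\bar\lambda$, the supremum of admissible gains is $\exp(-\Theta(\sqrt{\bar\lambda}))$.
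\end{abstract}
\end{frontmatter}

\section{Introduction}

Adaptive PDE backstepping needs a new gain kernel whenever the parameter estimate changes. Bhan, Shi and Krstic \cite{BSK} made this step fast for the reaction-diffusion equation by evaluating a neural operator (NO) in place of a kernel solver. Their stability theorem, however, requires the estimate to change very slowly. For a reaction coefficient bounded by $\bar\lambda\ge1$, it admits only adaptation gains below $\exp(-2\bar\lambda e^{2\bar\lambda})$. The Lyapunov approach to PDE backstepping has carried a gain restriction since its introduction \cite{KS08,SKbook}. To our knowledge, it has not been known for this plant whether faster adaptation can destroy stability, or whether a better Lyapunov design would remove the restriction.

We prove that faster adaptation can destroy stability and that no Lyapunov redesign removes the restriction. Our main result, Theorem~\ref{thm:main}, concerns the controller of \cite{SKbook,BSK} with projection onto a known, exponentially narrow interval around a large value $\ell^2$. It locates the transition from global regulation to exponential divergence at $\gamma=e^{-2\ell}$, up to powers of $\ell$. The divergent solution can start from the true coefficient, so adaptation destabilizes a perfectly tuned loop.

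Theorem~\ref{thm:nogo} concerns the class $|\lambda|\le\bar\lambda$ of \cite{BSK}, for large $\bar\lambda$, and allows any controller certified by a Lyapunov function with a quadratic parameter error term. It shows that such a function cannot grow like a power of the state norm. If the function grows logarithmically and the estimate is bounded by $\bar\lambda$, the gain must be exponentially small in $\sqrt{\bar\lambda}$. For projection onto the whole interval $[-\bar\lambda,\bar\lambda]$, this failure of all such certificates is what we prove. We do not construct a divergent solution in that case.

\paragraph{Lyapunov designs for adaptive PDE control}
For ODEs in strict-feedback form, tuning functions \cite{KKK} cancel the effect of the moving estimate and allow any adaptation gain. The PDE design of \cite{KS08} instead dominates this effect, using Praly's logarithmic Lyapunov function \cite{Praly} and a restricted gain. It was extended to spatially varying coefficients in \cite[Ch.~11]{SKbook} and combined with neural operators in \cite{Lam,BSK}. Passive, swapping and batch least-squares identifiers \cite{SK07,KKC} do not need the restriction, and a passive identifier is used in the recent NO design of \cite{K26}. Those schemes have different update laws and stability proofs, and our results do not contradict them.

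\paragraph{Instability and limitations in adaptive control}
Instability under fast adaptation is classical for plants with unmodeled dynamics \cite{IK,Rohrs}. Our example has no unmodeled dynamics, disturbance or parameter variation. Its mechanism is a relaxation oscillation inside the ideal adaptive loop. The closest limitation we know for boundary control is the lower bound of Karafyllis and Krstic \cite{KK} on the gain that can be assigned to distributed inputs. The proof of Theorem~\ref{thm:nogo} uses two familiar ideas: an adversarial choice of the plant, as in \cite{XG}, and the selection of a point that maximizes a weighted norm, as in \cite{PQS}.

\paragraph{Paper organization}
Section~\ref{sec:nominal} recalls the controller and its small-gain guarantee. Section~\ref{sec:kernel} derives the asymptotics of the gain kernel, and Section~\ref{sec:relay} studies the relay to which they lead. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:nogo} treats general Lyapunov designs.

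\paragraph{Notation}
The norms of $L^2(0,1)$ and $L^\infty$ are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathcal T=\{0\le y\le x\le1\}$. Kernels are extended by zero outside $\mathcal T$. The symbols $I_0,I_1,J_1$ denote Bessel functions, and $*$ is convolution in time. In Sections~\ref{sec:kernel} and \ref{sec:main}, the positive constants $c,C$ are independent of $\ell$, and $o(\cdot)$ refers to $\ell\to\infty$. Both are uniform in space, time, $\gamma$, the estimate and the kernel approximation.

\section{Nominal adaptive controller}\label{sec:nominal}

The plant is
\begin{equation}\label{eq:plant}
u_t=u_{xx}+\lambda(x)u,\qquad u(0,t)=0,\qquad u(1,t)=U(t).
\end{equation}
Solutions are taken to be bounded on bounded time intervals and continuous on $[0,1)\times[0,\infty)$.

\begin{assumption}\label{as:1}
$\lambda\in C^1[0,1]$, and $\lambda_-\le\lambda\le\lambda_+$ for known constants $\lambda_-<\lambda_+$.
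\end{assumption}

Set $\mathcal B=\{\mu\in C[0,1]:\lambda_-\le\mu\le\lambda_+\}$ and $\bar\lambda=\max\{1,|\lambda_-|,|\lambda_+|\}$. The setting of \cite{BSK} is $\lambda_\pm=\pm\bar\lambda$.

For a coefficient $\mu$, let $k[\mu]$ solve
\[
k_{xx}-k_{yy}=\mu(y)k,\qquad k(x,0)=0,\qquad k(x,x)=-\tfrac12\int_0^x\mu .
\]
The backstepping transformation and its inverse are
\[
T_\mu f(x)=f(x)-\int_0^xk[\mu](x,y)f(y)\,dy,\qquad
T_\mu^{-1}f(x)=f(x)+\int_0^xl[\mu](x,y)f(y)\,dy .
\]
For $\mu\in C^1$, the map $T_\mu$ is a bijection of $\{f\in H^2:f(0)=0\}$, and on this space \cite{SK04,SKbook}
\begin{equation}\label{eq:inter}
(T_\mu f)''=T_\mu(f''+\mu f),\qquad (T_\mu f)'(0)=f'(0).
\end{equation}
For continuous $\mu$, the kernels are defined by their integral equations, and \eqref{eq:inter} follows by approximation from Lemma~\ref{lem:bounds} below.

A \emph{kernel approximation of accuracy $\epsilon\ge0$} is a Lipschitz map $\hat{\mathcal K}:\mathcal B\to C(\mathcal T)$, for instance a neural operator, such that $\|\hat{\mathcal K}(\mu)-k[\mu]\|_\infty\le\epsilon$ on $\mathcal B$. Given an estimate $\hat\lambda(\cdot,t)\in\mathcal B$, let $\hat T$ be the transformation with kernel $\hat k=\hat{\mathcal K}(\hat\lambda)$, and let $\hat T^*$ be its $L^2$ adjoint. The controller of \cite{SKbook,BSK} is
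\begin{align}
U(t)&=\int_0^1\hat k(1,y,t)u(y,t)\,dy,\qquad \hat w=\hat Tu,\label{eq:U}\\
\hat\lambda_t&=\Proj(\phi,\hat\lambda),\qquad
\phi(x,t)=\gamma\,\frac{u(x,t)\,(\hat T^*\hat w)(x,t)}{1+\|\hat w\|^2}.\label{eq:update}
\end{align}
The projection acts pointwise. It equals zero if $\hat\lambda=\lambda_+$ and $\phi>0$, or if $\hat\lambda=\lambda_-$ and $\phi<0$. Otherwise it equals $\phi$.

For $u_0\in C[0,1]$ with $u_0(0)=0$ and $\hat\lambda(\cdot,0)\in\mathcal B$, the closed loop has a unique global solution (\ref{app:wp}). The following is the known stability theorem of \cite[Ch.~11]{SKbook} with sharper kernel bounds. We prove it in \ref{app:small}.

\begin{theorem}[Regulation under slow adaptation]\label{thm:small}
Let Assumption~\ref{as:1} hold and let $\epsilon=0$. Let $\bar k$ and $\bar l$ be the suprema of $\|k[\mu]\|_\infty$ and $\|l[\mu]\|_\infty$ over $\mathcal B$, and suppose that
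\begin{equation}\label{eq:gstar}
0<\gamma<\gamma^*:=\frac{2e^{-\sqrt{\bar\lambda}}}{(1+\bar k)(1+\bar l)^2}.
\end{equation}
Then, along every solution,
\begin{equation}\label{eq:V}
V=\tfrac12\ln(1+\|\hat w\|^2)+\tfrac1{2\gamma}\|\lambda-\hat\lambda\|^2
\end{equation}
is nonincreasing and $\|u(t)\|_\infty\to0$. Moreover, $\gamma^*\ge2\bar\lambda^{-3}e^{-4\sqrt{\bar\lambda}}$.
\end{theorem}

\section{Properties of the gain kernel}\label{sec:kernel}

For a constant coefficient $b^2$ and $r=\sqrt{x^2-y^2}$, the kernels are \cite{SK04}
\begin{equation}\label{eq:bessel}
k[b^2](x,y)=-by\,\frac{I_1(br)}r,\qquad l[b^2](x,y)=-by\,\frac{J_1(br)}r .
\end{equation}

\begin{lemma}[Kernel bounds]\label{lem:bounds}
If $\|\mu\|_\infty,\|\mu'\|_\infty\le b^2$, then on $\mathcal T$
\[
|k[\mu]|\le\tfrac12b^2e^{bx},\qquad |k[\mu]-k[\mu']|\le\tfrac12e^{bx}\|\mu-\mu'\|_\infty .
\]
The same bounds hold for $l$.
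\end{lemma}

\begin{proof}
In the variables $\xi=x+y$ and $\eta=x-y$, the kernel $k[\mu]$ solves
\[
G(\xi,\eta)=-\frac14\int_\eta^\xi\mu\Big(\frac s2\Big)ds+\frac14\int_\eta^\xi\!\int_0^\eta\mu\Big(\frac{s-s'}2\Big)G(s,s')\,ds'\,ds .
\]
For $l[\mu]$, the coefficient in the double integral is $-\mu((s+s')/2)$. The $n$th term of either Neumann series is $n$-linear in $\mu$ and is dominated by the $n$th term of $-k[b^2]$. The kernels are therefore bounded by $-k[b^2]$, and their Lipschitz constants by $-\partial k[b^2]/\partial(b^2)=\frac y2I_0(br)$. Now use $I_1(s)\le se^s/2$ and $I_0(s)\le e^s$.
\end{proof}

\begin{lemma}[Comparison of two transformations]\label{lem:comp}
Let $z\in C[0,1]$ with $z(0)=0$, and put $z^r(q)=\frac12\int_{|r-q|}^{r+q}z$. Then
\begin{equation}\label{eq:comp}
T_\mu T_\lambda^{-1}z(x)-z(x)=\int_0^xT_\mu\big[(\mu-\lambda)T_\lambda^{-1}z^{x-\xi}\big](\xi)\,d\xi .
\end{equation}
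\end{lemma}

\begin{proof}
The right side involves only the values of $z$ on $[0,x]$. Both sides are linear and continuous in $z$ for the supremum norm, so it suffices to take $z=\sin\omega x$ with $\omega>0$. Let $u=T_\lambda^{-1}z$ and $d=T_\mu u-z$. By \eqref{eq:inter},
\[
d''+\omega^2d=T_\mu[(\mu-\lambda)u],\qquad d(0)=d'(0)=0 .
\]
Since $z^r=\omega^{-1}\sin(\omega r)\,z$, variation of constants gives \eqref{eq:comp}.
\end{proof}

We now introduce the plant of the main theorem. Fix $\alpha\in(0,\frac12)$ and $\kappa>0$, to be chosen later independently of $\ell$. Set
\begin{equation}\label{eq:box}
a=\ell I_1(\ell),\qquad \delta=\frac{\pi\kappa\ell^4}{4a},\qquad \lambda_\pm=\ell^2\pm\delta .
\end{equation}
Thus $a$ is of order $\ell^{1/2}e^\ell$ and $\delta$ is of order $\ell^{7/2}e^{-\ell}$. Lemma~\ref{lem:bounds} gives, for $\mu\in\mathcal B$,
\begin{equation}\label{eq:pert}
|k[\mu]-k[\ell^2]|+|l[\mu]-l[\ell^2]|\le C\ell^{7/2}e^{-\ell(1-x)},\qquad \bar l\le C\ell^{7/2}.
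\end{equation}

Let $\rho(x)=\ell xe^{-\ell x^2/2}$ and $\iota=\int_0^1\rho(x)|\sin\ell x|\,dx$. For $\mu\in\mathcal B$, define
\begin{equation}\label{eq:p}
p[\mu]=\frac1{2\delta\iota}\int_0^1\rho(x)\big(\delta|\sin\ell x|-(\mu(x)-\ell^2)\sin\ell x\big)\,dx\in[0,1].
\end{equation}
The function $\rho$ is at most $\sqrt\ell$, has mass $1-o(1)$, and has total variation $O(\sqrt\ell)$. Hence $\int\rho(x)F(\ell x)\,dx$ tends to the mean of $F$ for every continuous periodic $F$. In particular, $\iota\to2/\pi$. Take
\begin{equation}\label{eq:lambda}
\lambda(x)=\ell^2+\delta\tanh(m\sin\ell x).
\end{equation}
The limit of $p[\lambda]$ as $\ell\to\infty$ is continuous in $m$. It equals $\frac12$ at $m=0$ and tends to $0$ as $m\to\infty$. We fix $m$ so that $p[\lambda]\to\alpha$.

The next lemma shows that, to leading order, the estimate affects the loop only through the number $p[\hat\lambda]$.

\begin{lemma}[Scalar reduction]\label{lem:red}
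Assume \eqref{eq:box} and \eqref{eq:lambda}, and let $\epsilon\le\ell^{-4}$ and $\hat\lambda\in\mathcal B$. Suppose that $z\in C[0,1]$ and the numbers $\psi,N$ satisfy
\[
|\psi|\le N,\qquad |z(x)-\psi x|\le CNx^3 .
\]
Put $u=T_\lambda^{-1}z$, $\hat w=\hat Tu$ and $\sigma=\ell\int_0^1e^{-\ell(1-x)}\hat w(x)\,dx$. Then
\begin{align}
\hat w(x)&=z(x)-\kappa\,(p[\hat\lambda]-\alpha)\,\psi\,e^{-\ell(1-x)}+o(N),\label{eq:red1}\\
u(x)(\hat T^*\hat w)(x)&=a\ell^{-3}\big(\psi\sigma\rho(x)\sin\ell x+E(x)\big),\label{eq:red2}
\end{align}
where $\int_0^1\rho|E|=o(\sqrt\ell\,N^2)$.
\end{lemma}

\begin{proof}
We first describe the direct kernel. By \eqref{eq:bessel},
\[
k[\ell^2](\xi,q)=-aq\,A\big(\sqrt{\xi^2-q^2}\big),\qquad A(r)=\frac{I_1(\ell r)}{rI_1(\ell)} .
\]
The asymptotics of $I_1$ give $A(r)\le Ce^{-\ell(1-r)/2}$ on $[0,1]$. They also give $A(r)=e^{-\ell(1-r)}(1+o(1))$ when $\ell(1-r)$ is bounded.

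Put $\Theta=\ell(1-\xi)+\ell q^2/2$. Then $\ell(1-\sqrt{\xi^2-q^2})\ge\Theta$, with equality up to $o(1)$ when $\Theta$ is bounded. Together with \eqref{eq:pert}, this shows that $k[\hat\lambda](\xi,q)$ and $\hat k(\xi,q)$ both have the form
\begin{equation}\label{eq:kasym}
-a\big(qe^{-\Theta}+o(1)\,qe^{-\Theta/4}+O(e^{-\ell/2})\big)
\end{equation}
uniformly on $[0,1]^2$.

For the inverse transformation, \eqref{eq:inter} shows that $T_{\ell^2}^{-1}$ maps $x$ to $\ell^{-1}\sin\ell x$. Also,
\[
\int_0^q|l[\ell^2](q,y)|\,dy=\int_0^{\ell q}|J_1|\le C\sqrt{\ell q}.
\]
The hypothesis on $z$ gives $z^r(q)=\psi rq+O(Nrq(r+q)^2)$. Using \eqref{eq:pert}, we obtain
\begin{align}
u(q)&=\psi\,\frac{\sin\ell q}\ell+O\big(Nq^3(1+\sqrt{\ell q})\big)+O\big(N\ell^{7/2}e^{-\ell(1-q)}\big),\label{eq:uasym}\\
T_\lambda^{-1}z^r(q)&=\psi r\,\frac{\sin\ell q}\ell+O\big(Nrq(r+q)^2(1+\sqrt{\ell q})\big)+O\big(N\ell^{7/2}e^{-\ell(1-q)}\big).\label{eq:zasym}
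\end{align}

Insert \eqref{eq:kasym} and \eqref{eq:zasym} into \eqref{eq:comp}, with $\mu=\hat\lambda$ and $r=x-\xi$. Recall that $a\delta=O(\ell^4)$. The identity part of $T_{\hat\lambda}$ contributes $O(Ne^{-c\ell})$, as do the last error terms in \eqref{eq:kasym} and \eqref{eq:zasym}. The other errors are at most
\[
C\ell^4N\int_0^\infty\!\!\int_0^\infty qe^{-\ell r/4-\ell q^2/8}\Big(o(1)\frac r\ell+rq(r+q)^2(1+\sqrt{\ell q})\Big)dq\,dr .
\]
Scaling $r$ by $\ell^{-1}$ and $q$ by $\ell^{-1/2}$ shows that this is $N(o(1)+O(\ell^{-1/4}))$.

In the leading term, we extend the integration to $r\in(0,\infty)$ and $q\in(0,1)$. The cost is exponentially small, since $\Theta\ge\ell/8$ on the added region. The result is
\[
a\ell^{-4}\psi e^{-\ell(1-x)}\int_0^1\rho\,(\hat\lambda-\lambda)\sin\ell q\,dq
=-\frac{\pi\kappa\iota}2\,(p[\hat\lambda]-p[\lambda])\,\psi e^{-\ell(1-x)} .
\]
Finally, $\|\hat Tu-T_{\hat\lambda}u\|_\infty\le\epsilon(1+\bar l)\|z\|_\infty=o(N)$. This proves \eqref{eq:red1}.

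In particular, $\|\hat w\|_\infty\le CN$. Formula \eqref{eq:kasym} now gives
\[
(\hat T^*\hat w)(x)=\hat w(x)-\int_x^1\hat k(\xi,x)\hat w(\xi)\,d\xi=a\ell^{-2}\big(\sigma\rho(x)+o(N\sqrt\ell)\big).
\]
By \eqref{eq:uasym}, $\int\rho\,|\ell u-\psi\sin\ell x|=O(N\ell^{-1/4})$. Multiplying the two expansions proves \eqref{eq:red2}.
\end{proof}

\section{Relay approximation of the update law}\label{sec:relay}

The boundary layer at $x=1$ will be described by the probability density
\[
h(\tau)=\frac1\pi\int_0^\infty e^{-r\tau}\frac{\sqrt r}{1+r}\,dr,\qquad\tau>0,
\]
whose Laplace transform is $1/(1+\sqrt s)$. It is strictly decreasing, tends to infinity at $0$, and satisfies $\int_0^\tau h\le2\sqrt\tau$. For a function $p$ with values in $[0,1]$, put
\begin{equation}\label{eq:D}
Y=h*p,\qquad D=Y-\tfrac12(p+\alpha).
\end{equation}
Since $h$ is decreasing, $|Y(\tau)-Y(\tau')|\le2\sqrt{|\tau-\tau'|}$.

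We will see that the update law moves $p$ in the direction of $-D$. If $p$ moves slowly, then $D\approx(p-\alpha)/2$, and $p$ approaches its correct value $\alpha$. If $p$ moves quickly, then $Y$ has no time to react and the feedback is positive. Indeed, the transfer function from $p$ to $D$ is $\frac12(1-\sqrt s)/(1+\sqrt s)$, which has an unstable zero. In that case $p$ jumps between $0$ and $1$, and the next lemma shows that its average is wrong.

\begin{lemma}[Bias of the relay]\label{lem:relay}
There are $\alpha\in(0,\frac18]$, $\nu>0$, $R>0$ and a probability density $g$ supported in $[-1,\infty)$ with the following property. Let $p:(-\infty,\bar\tau]\to[0,1]$ be measurable, and absolutely continuous on $[0,\bar\tau]$. Suppose that $D(0)\ge\alpha/2$ and that, almost everywhere on $[0,\bar\tau]$,
\begin{equation}\label{eq:relay}
\begin{aligned}
p'&\le-1/\nu&&\text{where }D\ge\nu\text{ and }p\ge\nu,\\
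p'&\ge1/\nu&&\text{where }D\le-\nu\text{ and }p\le1-\nu .
\end{aligned}
\end{equation}
Then $g*p\ge2\alpha$ on $[R+1,\bar\tau-1]$.
\end{lemma}

\begin{proof}
We choose absolute constants $L$ and $R$ first, then a small $\alpha$, and then $\nu$ small in terms of $\alpha$. Put $\eta=4\sqrt\nu$, $\tau_*=1/64$ and $c_0=1/128$. All statements concern times up to $\bar\tau$.

\emph{Switching.} Suppose that $D(\tau_0)\ge\eta$ with $\tau_0\ge0$. While $D\ge\nu$, the function $\max(p,\nu)$ does not increase. Hence $D\ge\eta-2\sqrt\nu-\nu/2>\nu$ on $[\tau_0,\tau_0+\nu]$, and $p(\tau_0+\nu)\le\nu$. Afterwards, $p\le\nu$ as long as $Y\ge\alpha/2+2\nu$, because then $D\ge\nu$ whenever $p\in[\nu,2\nu]$.

In the same way, $D(\tau_0)\le-\eta$ implies $p(\tau_0+\nu)\ge1-\nu$. This persists as long as $Y\le\frac12-2\nu$.

Let $s_0=0$. Let $r_j$ be the first time after $s_j$ at which $D=-\eta$, and let $s_{j+1}$ be the first time after $r_j$ at which $D=\eta$. A time that does not occur is set to $\infty$. We have just shown that $r_j>s_j+\nu$.

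\emph{Rest intervals.} We claim that
\begin{equation}\label{eq:rest}
p\le5\eta\quad\text{on }[s_j+\nu,r_j].
\end{equation}
Let $\tau_1$ be the first time from $s_j+\nu$ on at which $Y\le\alpha/2+2\nu$. We have $p\le\nu$ on $[s_j+\nu,\tau_1]$, so we may assume that $\tau_1<r_j$. Write $Y=Y^{\rm old}+Y^{\rm new}$ for the contributions of $p$ before and after $\tau_1$. After $\tau_1$, the function $Y^{\rm old}$ is nonincreasing. On $[\tau_1,\min(r_j,\tau_1+\tau_*)]$, the inequality $D\ge-\eta$ gives
\[
p\le2Y-\alpha+2\eta\le4\nu+2\eta+\tfrac12\sup p,
\]
where the supremum is over that interval. Thus $p\le5\eta$ there.

It remains to exclude $r_j\ge\tau_1+\tau_*$. Choose $R_\alpha$ with $\int_{R_\alpha}^\infty h\le\alpha/4$, and let
\[
\theta=\sup_{0<r\le R_\alpha}\frac{h(r+\tau_*)}{h(r)}<1 .
\]
Then $Y^{\rm old}(\tau_1+\tau_*)\le\theta Y(\tau_1)+(1-\theta)\alpha/4$. If $r_j\ge\tau_1+\tau_*$, it follows that
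\[
\frac\alpha2-\eta\le Y(\tau_1+\tau_*)\le\frac\alpha2-(1-\theta)\frac\alpha4+2\nu+\frac54\eta .
\]
This is false for small $\nu$, which proves \eqref{eq:rest}.

\emph{Pulses.} By \eqref{eq:rest}, $Y(r_j)\le\alpha/2+2\eta\le\frac18$. Hence $Y\le\frac38$ on $[r_j,r_j+\tau_*]$, and the switching property gives
\begin{equation}\label{eq:mass}
\int_{r_j}^{r_j+\tau_*}p\ge c_0 .
\end{equation}

We next show that $s_{j+1}\le r_j+L$. Otherwise $D\le\eta$, and therefore $p\ge2Y-2\alpha$, on $[r_j,r_j+L]$. Let
\[
\Pi=\int_0^Le^{-\tau/4}p(r_j+\tau)\,d\tau\ge c_0/2 .
\]
In $Y$, keep only the contribution of $p$ on $[r_j,r_j+L]$, which is at most $1$. The Laplace transform of $h$ at $\frac14$ is $\frac23$, so
\[
\Pi\ge2\big(\tfrac23\Pi-4e^{-L/4}\big)-8\alpha .
\]
Thus $c_0/2\le24(e^{-L/4}+\alpha)$. This is false for a large absolute constant $L$ and small $\alpha$.

\emph{Averaging.} Choose $R$ with $\int_R^\infty h=\frac1{16}$. Put $R'=L+R+1$ and
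\[
g=\frac{\mathbf 1_{[-1,R']}}{2(R'+1)}+8h\,\mathbf 1_{[R,\infty)} .
\]
Let $\tau\in[R+1,\bar\tau-1]$. If some $r_j$ lies in $[\tau-R',\tau]$, then \eqref{eq:mass} gives $g*p(\tau)\ge c_0/(2R'+2)$, which is at least $2\alpha$ for small $\alpha$.

Otherwise $[\tau-R-1,\tau]\subset[s_j,r_j]$ for some $j$. Then $Y(\tau)\ge\alpha/2-\eta$, while $p\le5\eta$ on $[\tau-R,\tau]$. Consequently
\[
\int_R^\infty h(r)p(\tau-r)\,dr\ge\frac\alpha2-6\eta\ge\frac\alpha4,
\]
and again $g*p(\tau)\ge2\alpha$.
\end{proof}

\section{Instability under exact and NO-approximated gain kernels}\label{sec:main}

\begin{theorem}[Critical adaptation gain]\label{thm:main}
There are absolute constants $\alpha,\kappa,m,\ell_0>0$ such that the following holds for every $\ell\ge\ell_0$, with the projection interval $[\lambda_-,\lambda_+]$ given by \eqref{eq:box}.
\begin{enumerate}
\item[(i)] If $\epsilon=0$ and $0<\gamma\le\ell^{-10}e^{-2\ell}$, then $\|u(t)\|_\infty\to0$ for every $\lambda$ satisfying Assumption~\ref{as:1} and every solution of \eqref{eq:plant}, \eqref{eq:U}, \eqref{eq:update}.
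\item[(ii)] Let $\lambda$ be given by \eqref{eq:lambda}. There is $u_0\in H^2(0,1)$, with $u_0(0)=0$ and $(T_\lambda u_0)(1)=0$, that has the following property. For every
\[
\gamma\ge\ell^8e^{-2\ell},
\]
every kernel approximation of accuracy $\epsilon\in[0,\ell^{-4}]$, and every initial estimate in $\mathcal B$ with $\|\hat\lambda(\cdot,0)-\lambda\|_\infty\le\alpha\delta$, the solution starting from $u_0$ satisfies
\[
\|u(t)\|\ge c_\ell\,2^{t/3},\qquad t\ge0,
\]
where $c_\ell>0$ depends only on $\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:bounds} and \eqref{eq:pert} give $\bar k\le C\ell^2e^\ell$ and $\bar l\le C\ell^{7/2}$. Hence $\gamma^*\ge c\ell^{-9}e^{-2\ell}$, and (i) follows from Theorem~\ref{thm:small}. We prove (ii) in four steps.

\emph{Step 1: constants and initial state.} Let $P(x,t)\ge0$ be the response of the heat equation on $(0,1)$, with zero Dirichlet data at $x=0$, to a unit Dirichlet impulse at $x=1$. We use the following standard facts.
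\begin{itemize}
\item $\int_0^\infty P(x,t)\,dt=x$, and $P$ extends oddly across $x=0$.
\item For $x\le\frac12$, every derivative of $P$ vanishes at $t=0$ and is $O(e^{-t})$.
\item $\Gamma(t)=P_x(0,t)$ is positive for $t>0$ and has integral $1$.
\end{itemize}

Take $\alpha,\nu,R,g$ from Lemma~\ref{lem:relay}. Choose $\omega\ge1$ so that
\begin{equation}\label{eq:k0}
\kappa_0:=\frac{\sinh\omega}\omega\ge\frac4{\min_{[2,6]}\Gamma},
\end{equation}
and set $\kappa=\kappa_0/\alpha$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[-\frac12,0]$. For $t\le0$, define
\[
\beta(t)=\kappa_0e^{\omega^2t}\chi(\ell^3t),\qquad z=P*\beta .
\]
Then $z=e^{\omega^2t}\sinh(\omega x)/\omega$ for $t\le-\ell^{-3}$. The function $z(\cdot,0)$ is smooth and vanishes at both ends. We take $u_0=T_\lambda^{-1}z(\cdot,0)$.

For $t>0$, let $z=T_\lambda u$ along the closed-loop solution, and let $\beta(t)=z(1,t)$. By \eqref{eq:inter}, $z$ solves the heat equation. Hence $z=P*\beta$ for all real $t$. Put
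\[
\psi(t)=z_x(0,t)=(\Gamma*\beta)(t),\qquad N(t)=\sup_{s\le t}|\beta(s)| .
\]
The properties of $P$ give
\begin{equation}\label{eq:reg}
|\psi|\le N,\qquad|\dot\psi|\le CN,\qquad|z(x,t)-x\psi(t)|\le CN(t)x^3 .
\end{equation}
Thus Lemma~\ref{lem:red} applies at every $t\ge0$.

\emph{Step 2: a priori bounds.} Set $p=p[\hat\lambda(\cdot,t)]$ for $t\ge0$ and $p=2\alpha$ for $t<0$. The control law means that $\hat w(1,t)=0$ for $t>0$. By \eqref{eq:red1} and the definition of the past,
\begin{equation}\label{eq:bc}
\beta=\kappa(p-\alpha)\psi+o(N),\qquad t\notin[-\ell^{-3},0].
\end{equation}
On the excluded interval, $|\beta|\le\kappa_0$ and $\psi=1+o(1)$. Therefore
\[
N(t)\le2\kappa\sup_{s\le t}|\psi(s)|\qquad\text{for all }t .
\]
For $t'\ge t$, we also have $|\psi(t')|\le N(t)+N(t')\int_0^{t'-t}\Gamma$. The two bounds give $N(t')\le4\kappa N(t)$ when $t'-t$ is below a fixed constant. Hence $N(t+2)\le CN(t)$.

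Define
\[
S(t)=\sup_{s\le t}\int_{s-1}^s|\psi| .
\]
On $(-\infty,t]$, the function $|\psi|$ has supremum at least $N(t)/(2\kappa)$ and Lipschitz constant at most $CN(t)$. Thus $S(t)\ge cN(t)$, and
\begin{equation}\label{eq:SN}
S(t-2)\ge cN(t).
\end{equation}

We will prove that
\begin{equation}\label{eq:H}
\psi(t)>2S(t-2)\qquad\text{for all }t .
\end{equation}
This holds for $t\le0$, because $e^{2\omega^2}>2$. Suppose that it first fails at $t_*>0$. By \eqref{eq:SN}, $\psi\ge cN$ on $(-\infty,t_*]$. Since $N(0)\ge1$ and $\|\hat w\|\le CN$, we also have
\begin{equation}\label{eq:norm}
\frac{\psi^2}{1+\|\hat w\|^2}\ge c\qquad\text{on }[0,t_*].
\end{equation}
These constants do not depend on $t_*$.

\emph{Step 3: the update law is a relay on $[0,t_*]$.} Regard $p$ as a function of $\tau=\ell^2t$, and define $Y$ and $D$ by \eqref{eq:D}. We have
\[
\ell\int_0^1e^{-\ell(1-x)}z(x,t)\,dx=\int_0^\infty h_\ell(r)\,\beta(t-r/\ell^2)\,dr,
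\]
where $h_\ell(r)=\ell^{-1}\int_0^1e^{-\ell(1-x)}P(x,r/\ell^2)\,dx$.

By the maximum principle, $P$ is at most the corresponding kernel of the half-line $x<1$, whose Laplace transform is $e^{-(1-x)\sqrt s}$. Using that kernel and integrating over $x<1$ produces exactly $h$. Thus $0\le h_\ell\le h$. Moreover,
\[
\int_0^\infty h_\ell=\ell\int_0^1xe^{-\ell(1-x)}\,dx\to1,
\]
so $h_\ell\to h$ in $L^1$.

By \eqref{eq:reg}, $|\psi(t-r/\ell^2)-\psi(t)|\le CN(t)\min(1,r/\ell^2)$. With \eqref{eq:bc}, this shows that
\[
\ell\int_0^1e^{-\ell(1-x)}z\,dx=\kappa\psi\,(Y-\alpha)+o(N).
\]
The excluded interval is harmless here, since its length in $\tau$ is $1/\ell$. Now \eqref{eq:red1} and $\psi\ge cN$ give
\[
\sigma=\kappa\psi(Y-\alpha)-\tfrac12\kappa(p-\alpha)\psi+o(N)=\kappa\psi\,(D+o(1)).
\]
By \eqref{eq:red2} and \eqref{eq:norm},
\begin{equation}\label{eq:phi}
\phi=\Lambda(t)\big(D\rho\sin\ell x+E_1\big),\qquad\Lambda(t)\ge c\gamma a\ell^{-3},\qquad\int_0^1\rho|E_1|=o(\sqrt\ell).
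\end{equation}

Suppose that $D\ge\nu$ and $p\ge\nu$. Let $\Omega$ be the set where $\hat\lambda-\ell^2\ne\delta\sgn(\sin\ell x)$. On $\Omega$, the projection can only increase $\phi\sin\ell x$. Outside $\Omega$, we have $\Proj(\phi,\hat\lambda)\sin\ell x\ge-\Lambda|E_1|$. Therefore
\[
\int_0^1\rho\,\hat\lambda_t\sin\ell x\,dx\ge\Lambda\Big(\nu\int_\Omega\rho^2\sin^2\ell x\,dx-o(\sqrt\ell)\Big).
\]
Definition \eqref{eq:p} gives $\int_\Omega\rho|\sin\ell x|\ge\iota\nu$. For a constant $C_\nu$, the points $x>C_\nu/\sqrt\ell$ contribute at most $\iota\nu/2$. The Cauchy--Schwarz inequality on $[0,C_\nu/\sqrt\ell]$ then gives $\int_\Omega\rho^2\sin^2\ell x\ge c\sqrt\ell$. Differentiating \eqref{eq:p}, we obtain
\[
\frac{dp}{d\tau}\le-\frac{c\,\gamma a\ell^{-3}\sqrt\ell}{\ell^2\delta}\le-c\,\gamma e^{2\ell}\ell^{-15/2}\le-c\sqrt\ell\le-\frac1\nu
\]
for large $\ell$. This is the first condition in \eqref{eq:relay}. The second follows by exchanging $p$ with $1-p$ and $\lambda_+$ with $\lambda_-$.

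At time zero, $Y=2\alpha$ and $p\le p[\lambda]+\alpha/2$. Hence $D(0)\ge\frac34\alpha-o(1)\ge\alpha/2$, and Lemma~\ref{lem:relay} applies with $\bar\tau=\ell^2t_*$.

\emph{Step 4: growth.} For the following computation, set $p=2\alpha$ after $t_*$, and take the convolution $g*p$ in the variable $\tau$. It equals $2\alpha$ for $\tau\le-1$. By Lemma~\ref{lem:relay}, $g*p\ge2\alpha$ at all times $t\le t_*$ outside a set of measure $O(\ell^{-2})$.

Let $f(t)=\Gamma(t_*-t)\psi(t)$ for $t\le t_*$ and $f(t)=0$ afterwards. Write $N_*=N(t_*)$. Then $0\le f\le CN_*$, and \eqref{eq:reg} gives
\[
\|f(\cdot+r/\ell^2)-f\|_{L^1}\le CN_*\min(1,|r|/\ell^2).
\]
Replacing $p$ by $g*p$ therefore changes $\int fp\,dt$ by $o(N_*)$. From \eqref{eq:bc} and \eqref{eq:k0},
\begin{equation}\label{eq:growth}
\psi(t_*)=\kappa\int f\,(p-\alpha)\,dt+o(N_*)\ge\kappa_0\int f\,dt-o(N_*)\ge4\int_{t_*-6}^{t_*-2}\psi\,dt-o(N_*).
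\end{equation}

Integrating \eqref{eq:H} over $[s+2,s+3]$ shows that
\begin{equation}\label{eq:double}
S(s+3)\ge2S(s)\qquad\text{whenever }s+3\le t_* .
\end{equation}
The supremum defining $S(t_*-2)$ is therefore attained at some $s\in[t_*-5,t_*-2]$. So the last integral in \eqref{eq:growth} is at least $S(t_*-2)$. By \eqref{eq:SN}, $\psi(t_*)\ge3S(t_*-2)$ for large $\ell$. This contradicts the definition of $t_*$.

Thus \eqref{eq:H} and \eqref{eq:double} hold for all time, and $\psi(t)\ge c\,2^{t/3}$ for $t\ge0$. Since $\psi\ge cN$, the last bound in \eqref{eq:reg} gives $\|z(t)\|\ge c\psi(t)$. Finally, $\|u\|\ge\|z\|/(1+\bar k)$.
\end{proof}

With $\epsilon=0$ and $\hat\lambda(\cdot,0)=\lambda$, the state $u_0$ is compatible with the boundary conditions, and the solution would decay at rate $\pi^2$ if the estimate were frozen. The divergence is therefore caused by adaptation alone. Improving the accuracy of the neural operator does not prevent it, and neither does increasing $\gamma$ further.

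The exponent $2\ell$ arises because the kernel, of size about $e^\ell$, enters the adaptation loop twice. It multiplies the estimation error in $\hat w$, and it multiplies $\hat w$ again in the update law. By \eqref{eq:red1}, the width $\delta$ is the scale at which an estimation error has an effect of order one on the closed loop.

\section{Limitations of general Lyapunov designs}\label{sec:nogo}

We return to the class $\|\lambda\|_\infty\le\bar\lambda$ of \cite{BSK} and ask whether another controller, with another Lyapunov function, could avoid the restriction.

\begin{definition}\label{def:design}
A \emph{Lyapunov design with gain $\gamma$} consists of a set $\mathcal X$ of states $X=(u,\vartheta)$ and two maps $W:\mathcal X\to[0,\infty)$ and $\hat\lambda:\mathcal X\to L^2(0,1)$. Here $\vartheta$ is an arbitrary controller state, and $\mathcal X$ contains a state with $u=\sin\pi x$. For each smooth $\lambda$ with $\|\lambda\|_\infty\le\bar\lambda$, we require every state to start a trajectory in $\mathcal X$, defined for all $t\ge0$, along which $u$ solves \eqref{eq:plant} for some input and
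\[
V_\lambda(X)=W(X)+\frac1{2\gamma}\|\lambda-\hat\lambda(X)\|^2
\]
does not increase.
\end{definition}

The controller may be nonlinear and dynamic, and it need not use backstepping. Only time-invariant plants occur in the definition.

\begin{theorem}[Growth and gain of Lyapunov designs]\label{thm:nogo}
Let $\bar\lambda$ be sufficiently large, and put $\delta_0=e^{-\sqrt{\bar\lambda}/32}$. Every Lyapunov design has states $X_n=(u_n,\vartheta_n)$ with $\|u_n\|\to\infty$ such that, for the constant coefficient $\bar\lambda$,
\begin{equation}\label{eq:nogo1}
\limsup_{n\to\infty}\frac{\gamma V_{\bar\lambda}(X_n)}{(\ln\|u_n\|)^2}\le5\delta_0^2 .
\end{equation}
In particular, $V_{\bar\lambda}$ has no lower bound $c\|u\|^q-C$ with $c,q>0$. If, in addition, $\|\hat\lambda\|\le\bar\lambda$ on $\mathcal X$ and $W\ge\ln\|u\|-C$ for some $C$, then
\begin{equation}\label{eq:nogo2}
\gamma\le6\bar\lambda\,e^{-\sqrt{\bar\lambda}/32}.
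\end{equation}
\end{theorem}

By Theorem~\ref{thm:small}, the controller of Section~\ref{sec:nominal} with exact kernels meets all these conditions when $\gamma<2\bar\lambda^{-3}e^{-4\sqrt{\bar\lambda}}$. The supremum of admissible gains over all such designs is therefore $\exp(-\Theta(\sqrt{\bar\lambda}))$.

The idea of the proof is that a small change of $\lambda$ changes $V_\lambda$ very little, but can force the state to double. In this section, let
\[
\ell=\sqrt{\bar\lambda},\qquad\Phi(x)=\frac\ell{2(1-x)},\qquad|f|_\Phi=\sup_{0\le x<1}e^{-\Phi(x)}|f(x)| .
\]

\begin{lemma}[Forced doubling]\label{lem:double}
Let $\ell$ be large. Let $u$ solve \eqref{eq:plant} on $[0,r]$ from $u(x,0)=\sin\pi x$, with any input and any time-dependent coefficient bounded in modulus by $\ell^2$. Suppose that
\[
N:=|u(r)|_\Phi=\max_{t\le r}|u(t)|_\Phi .
\]
Then $\|u(r)\|\ge cN$ for an absolute constant $c>0$. Moreover, there are $t_0>0$ and a smooth function $\lambda_1$ with $\ell^2-\delta_0\le\lambda_1\le\ell^2$ that have the following property. Let $u^1$ continue $u$ with coefficient $\ell^2$. Let $u^2$ continue $u$ with coefficient $\lambda_1$ until time $r+t_0$ and $\ell^2$ afterwards. Whatever their inputs, one of $|u^1(t)|_\Phi$ and $|u^2(t)|_\Phi$ reaches $2N$.
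\end{lemma}

\begin{proof}
All constants in this proof are absolute. Let the supremum defining $N$ be attained at $x_0$. Put
\[
\zeta=1-x_0,\qquad B=\Phi(x_0)=\frac\ell{2\zeta},\qquad M=Ne^B .
\]
Changing signs in the argument if necessary, assume that $u(x_0,r)=M$.

Consider $u$, or any continuation with coefficient bounded by $\ell^2$ and with $|\cdot|_\Phi\le2N$. Extend it oddly across $x=0$. It is bounded by $CM$ for $|x-x_0|\le\zeta^2/\ell$. Also $M\ge e^{\Phi(0)}|\sin\pi x|_\Phi\ge c/\ell$, so the initial state has Lipschitz constant at most $CM\ell/\zeta^2$.

Rescale space by $\zeta^2/\ell$, time by its square, and the solution by $M$. The solution, the coefficient and the initial Lipschitz constant are then bounded by absolute constants. By the local H\"older estimate for the heat equation, valid up to the initial time \cite{LSU}, the unscaled solution satisfies
\begin{equation}\label{eq:local}
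u\ge M/2\quad\text{on }[x_0-\varrho,x_0+\varrho]\times[r,r+\varrho^2],\qquad\varrho=c\zeta^2/\ell,
\end{equation}
as far as it is defined. At time $r$, this gives $x_0>\varrho$ and $\|u(r)\|\ge\frac12\sqrt\varrho\,e^BN\ge cN$.

Take $t_0=\varrho^2$ and $\lambda_1=\ell^2-\delta_0b$. Here $b$ is smooth, has values in $[0,1]$, is supported in $[x_0,x_0+\varrho]$, and has integral $\varrho/2$. Suppose that neither continuation reaches $2N$. Move the time origin to $r$, and put $v=e^{-\ell^2t}(u^1-u^2)/M$. Then
\[
v_t=v_{xx}+f,\qquad v(x,0)=0,\qquad v(0,t)=0,\qquad|v|\le4e^{\Phi(x)-B-\ell^2t}.
\]
By \eqref{eq:local}, the source satisfies $0\le f\le C$. It is supported in $[x_0,x_0+\varrho]\times[0,\varrho^2]$ and has integral at least $c\delta_0\varrho^3$.

Let $v^0$ be the bounded solution with the same source and zero data on the half-line $x>0$. Then $0\le v^0\le C$. Put $d=\zeta/4$ and $x_2=x_0+d$, so that $\Phi(x_2)-B=B/3$. Choose
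\[
(x_1,T)=\begin{cases}\big(x_0-d,\ 15d^2/(8B)\big),&x_0\ge\frac14,\\ \big(x_0,\ 1/(30\ell)\big),&x_0<\frac14 .\end{cases}
\]
In both cases, $x_1\ge\varrho$ and $T$ is of order $\zeta^3/\ell$.

The half-line heat kernel is $(4\pi t)^{-1/2}e^{-(x-y)^2/4t}(1-e^{-xy/t})$. For the evaluation at $(x_1,T)$, its Gaussian exponent varies by $O(1)$ over the support of $f$, and its last factor is at least $c\varrho^2$. Hence
\[
v^0(x_1,T)\ge c\,\delta_0\varrho^5e^{-(x_0-x_1)^2/4T}.
\]

The difference $v-v^0$ solves the heat equation on $(0,x_2)$. It vanishes at $t=0$ and $x=0$, and it is bounded by $Ce^{B/3}$ at $x_2$. Comparison with $Ce^{B/3}e^{s^2t-s(x_2-x)}$, for $s=(x_2-x_1)/(2T)$, gives
\[
|v-v^0|(x_1,T)\le Ce^{B/3-(x_2-x_1)^2/4T}.
\]
Combining the bounds on $v$, $v^0$ and $v-v^0$, we find
\begin{multline*}
c\,\delta_0\varrho^5\le\exp\Big(\frac B3-\frac{(x_2-x_1)^2-(x_0-x_1)^2}{4T}\Big)\\
+\exp\Big(\Phi(x_1)-B+\frac{(x_0-x_1)^2}{4T}-\ell^2T\Big).
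\end{multline*}

If $x_0\ge\frac14$, then $d^2/(4T)=2B/15$ and $\Phi(x_1)-B=-B/5$. Both exponents are then at most $-B/15=-\ell/(30\zeta)$. If $x_0<\frac14$, then $\zeta>\frac34$. The first exponent is at most $\ell(\frac29-\frac{135}{512})<-\ell/30$, and the second equals $-\ell/30$.

The left side is of order $e^{-\ell/32}(\zeta^2/\ell)^5$. In both cases, the inequality fails for large $\ell$, uniformly in $\zeta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nogo}]
Start from a state with $u=\sin\pi x$, and apply Lemma~\ref{lem:double} with $r=0$. Form the two continuations by concatenating trajectories of the design. Follow one that doubles $|u|_\Phi$, stop when it first does so, and reset the coefficient to $\bar\lambda$. The hypotheses of the lemma then hold again.

After $n$ repetitions, we reach a state $X_n$ with $\ln\|u_n\|\ge n\ln2-C$. The coefficient has jumped at most $2n$ times, each time by at most $\delta_0$ in $L^2$. Between jumps, $V_\lambda$ for the current coefficient does not increase.

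At a jump, the quantity
\[
\sqrt{2\gamma V_\lambda}=\big(2\gamma W+\|\lambda-\hat\lambda\|^2\big)^{1/2}
\]
increases by at most $\delta_0$. Hence $\sqrt{2\gamma V_{\bar\lambda}(X_n)}\le C+2n\delta_0$. Since $2/(\ln2)^2<5$, this proves \eqref{eq:nogo1}.

If $\|\hat\lambda\|\le\bar\lambda$, each jump increases $V_\lambda$ by at most $2\bar\lambda\delta_0/\gamma$. Under the assumed lower bound on $W$,
\[
n\ln2-C\le W(X_n)\le C+4n\bar\lambda\delta_0/\gamma,
\]
with $C$ independent of $n$. Letting $n\to\infty$ gives \eqref{eq:nogo2}.
\end{proof}

\section{Conclusion}

Fast adaptation can destabilize the Lyapunov backstepping design for a reaction-diffusion PDE, even with an exact model, exact kernels and an exact initial estimate. For the projection interval \eqref{eq:box} and large $\ell$, the transition occurs at $\gamma=e^{-2\ell}$, up to powers of $\ell$. For the class $|\lambda|\le\bar\lambda$ with large $\bar\lambda$, no design in the sense of Definition~\ref{def:design} has a Lyapunov function with power growth. Logarithmic designs with an estimate bounded by $\bar\lambda$ need a gain that is exponentially small in $\sqrt{\bar\lambda}$. Neural operators reduce the cost of updating the kernel, but they do not lift these limits.

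The results are asymptotic, and we have not estimated $\ell_0$. It remains open whether the controller has divergent solutions when the projection interval is all of $[-\bar\lambda,\bar\lambda]$.

\appendix

\section{Well-posedness of the closed loop}\label{app:wp}

Given $U\in C[0,T]$ and $\hat\lambda\in C([0,T];\mathcal B)$, solve \eqref{eq:plant} and form $\phi$. Integrate the projected equation in \eqref{eq:update} at each $x$ to obtain a new estimate. Then use the new estimate in \eqref{eq:U} to obtain a new input.

Two solutions of the scalar projected equation with the same initial value differ by at most $\int_0^t|\phi_1-\phi_2|$. The affine map $U\mapsto u$ has Lipschitz constant $O(1)$ into $L^\infty$ and $O(\sqrt T)$ into $C([0,T];L^1)$. Since $\hat{\mathcal K}$ is bounded and Lipschitz, the construction is a contraction on a suitable ball for small $T$. The estimate stays in $\mathcal B$, and the bound $|U|\le C\|u\|_{L^1}$ excludes blow-up of $\|u\|_\infty$. The solution is therefore global.

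\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

Write $w=T_{\hat\lambda}u$ and $\tilde\lambda=\lambda-\hat\lambda$. By Lemma~\ref{lem:bounds}, the kernel is locally Lipschitz in time, with $\|\hat k_t\|_\infty\le\frac12e^{\sqrt{\bar\lambda}}\|\phi\|_\infty$. By \eqref{eq:inter}, the target system is
\[
w_t=w_{xx}+T_{\hat\lambda}(\tilde\lambda u)-Q,\qquad Q=\int_0^x\hat k_t(x,y,t)u(y,t)\,dy,
\]
with $w(0,t)=w(1,t)=0$ for $t>0$. Its forcing is bounded on bounded time intervals, so the usual energy identity holds.

We have $\|w\|_\infty^2\le\|w\|\,\|w_x\|$ and
\[
\|\phi\|_\infty\le\gamma(1+\bar k)(1+\bar l)\frac{\|w\|_\infty^2}{1+\|w\|^2}.
\]
Hence $\|Q\|\le(\gamma/\gamma^*)\|w_x\|$. The projection satisfies $\tilde\lambda\Proj(\phi,\hat\lambda)\ge\tilde\lambda\phi$, and $\|w\|\le\|w_x\|$. Therefore
\[
\dot V\le\frac{-\|w_x\|^2+\|w\|\,\|Q\|}{1+\|w\|^2}\le-\Big(1-\frac\gamma{\gamma^*}\Big)\frac{\|w_x\|^2}{1+\|w\|^2}.
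\]

Thus $\|w\|$ is bounded and $\|w_x\|^2$ is integrable over $(0,\infty)$. The forcing of the target system then belongs to $L^2(0,\infty;L^2)$, which implies $\|w(t)\|_{H^1}\to0$. Consequently, $\|u(t)\|_\infty\le(1+\bar l)\|w(t)\|_\infty\to0$.

Finally, Lemma~\ref{lem:bounds} shows that $1+\bar k$ and $1+\bar l$ are at most $\bar\lambda e^{\sqrt{\bar\lambda}}$. This gives the stated lower bound on $\gamma^*$.\qed

\end{document}
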